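# Limits of Computable Lower Bounds on Match Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The match weight of a set of attributes measures how much better a precedent predicts when it agrees with the current problem on those attributes. Faltings bounded the weight of a large match from below, using a probabilistic network and the weights of small matches. We ask how close any method can come to the best bound that such data imply, when the attributes have arbitrary finite domains and the result is uniform on $m$ values.

For every sound computable method, however slow, there are arbitrarily large forests on $n$ attributes whose pair weights force a prediction accuracy of at least $1-2^{-n}$, while the method certifies at most $1/m+n^{-c}$. Here $c>0$ depends on the method. When the weights of triples are supplied, every such method loses an unbounded factor on some fixed network. The proofs rely on the theorem MIP\* = RE.

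## 1 Introduction

We consider the task of certifying that a precedent is likely to predict a hidden result $X_0$, given that it matches the observed attributes $V=\{X_1,\dots,X_n\}$. For $S\subseteq V$, draw a problem at random, and then draw a precedent from the same distribution conditioned on agreeing with the problem on $S$. The *accuracy* of the match is the probability that the two results agree. Its *average weight* $W(S)$ is the gain in accuracy over the empty match.

Faltings [5] proved that average weights are nonnegative, and superadditive under conditional independence. If the attributes follow a probabilistic network in which each node has at most one parent, his algorithm gives

$$W(V)\ \ge\sum_{\text{roots }X}W(X)+\sum_{\text{arcs }X\to X'}\big[W(X,X')-W(X)\big].$$

The right side uses only weights of one or two attributes, which are the easiest to estimate from a case base.

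**Improving the bound.** Let $X_1,X_2$ be independent fair bits and let $X_0$ be their sum modulo 2. The bound is 0, although $W(X_1,X_2)=1/2$. This defect can be repaired: for independent attributes, Hoeffding's decomposition [7] lets us add all the terms $W(X_i,X_j)-W(X_i)-W(X_j)$. One might hope that further inequalities would eventually recover most of what the small weights imply. To state this question, we fix $m\ge2$.

**Definition 1.** A *network* $N$ is a directed forest on $V$ in which every node has at most one parent. A *model* of $N$ is a distribution in which the attributes have finite domains and factorize along $N$, and $X_0$ is uniform on $\{1,\dots,m\}$. The result may depend on the attributes in any way.

A *table of order $k$* assigns a rational number $w(S)$ to each set with $1\le|S|\le k$. It is *realizable* if some model has these weights. The *best bound* $\Lambda(N,w)$ is then the infimum of $W(V)$ over all such models.

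**Definition 2.** A *bounding procedure of order $k$* is a program that reads a network and a table of order $k$, and prints a finite or infinite list of rationals. When the table is realizable, none of them may exceed $\Lambda(N,w)$. The *certified bound* $\mathcal C(N,w)$ is the supremum of 0 and the printed numbers.

The definition covers Faltings' algorithm. It also covers a program that runs forever and prints every bound provable in a sound, effectively axiomatized theory.

**What can be certified.** We prove two results, both on realizable tables. The networks and constants depend on the procedure.

- For every procedure of order 2, there are arbitrarily large instances with $\Lambda\ge1-1/m-2^{-n}$ and $\mathcal C\le n^{-c}$ (Theorem 9). All weights lie in $[0,1-1/m]$, so this additive gap is asymptotically the largest possible.
- For every procedure of order 3, there is a single network and a sequence of tables along which $\Lambda$ stays above a positive constant and $\mathcal C$ tends to zero (Theorem 14).

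**Notation.** We write $P_S$ for conditional expectation given the attributes in $S$. It is an orthogonal projection for the $L^2$ norm $\|\cdot\|$. Let $p$ be the vector of conditional probabilities of the $m$ results given all attributes, and let $e_1,\dots,e_m$ be the unit vectors. Then

$$W(S)=\|P_S(p-\mathbf 1/m)\|^2 .$$

Thus $W$ is monotone, and is an unnormalized closed Sobol' index [14].

## 2 Signals and games

**Signals.** A *signal* on $N$ consists of finite-valued attributes that factorize along $N$ and a real function $f$ of them with mean zero. Its *profile* is $v(S)=\|P_Sf\|^2$ and its *amplitude* is $\max|f|$. If the amplitude is at most $1/m$, then

$$p=\mathbf 1/m+f\,(e_1-e_2)/\sqrt2$$

defines a model with $W=v$.

To adjust a profile we use parities. For a nonempty set $T$, append a fresh independent fair sign to each attribute in $T$, and let $\chi_T$ be the product of these signs. This preserves the factorization. For a function $g$ of the old attributes,

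$$P_S(g\chi_T)=\begin{cases}(P_Sg)\chi_T&\text{if }T\subseteq S,\\0&\text{otherwise.}\end{cases}\tag{1}$$

Such terms are orthogonal for different $T$, and are orthogonal to all functions of the old attributes. In particular, adding $\sum_T\sqrt{c_T}\,\chi_T$ to a signal adds $\sum_{T\subseteq S}c_T$ to $v(S)$.

**Games.** In a *game* $\mathcal G$, two players receive questions $x,y$ from a finite set, drawn with rational probabilities $\mu(x,y)$. They answer $a,b\in\{1,\dots,d\}$, and each quadruple $(x,y,a,b)$ either wins or loses. The *entangled value* is

$$\omega(\mathcal G)=\sup\sum_{(x,y,a,b)\text{ winning}}\mu(x,y)\,\langle\psi,(M_{x,a}\otimes M'_{y,b})\psi\rangle .$$

The supremum is over unit vectors $\psi$ in a tensor product of two finite-dimensional Hilbert spaces, and positive semidefinite operators with $\sum_aM_{x,a}=I$ and $\sum_bM'_{y,b}=I$.

An *exact solution* is a family of orthogonal projections $E_{x,a}$ on some $\mathbb R^\ell$, $\ell\ge1$, such that $\sum_aE_{x,a}=I$ for all $x$ and $E_{x,a}E_{y,b}=0$ for all losing quadruples.

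In the *colouring game* of a graph, the questions are independent uniform vertices and $d=3$. Two *labels* $(x,a)$ and $(y,b)$ *conflict* if $x=y$ and $a\ne b$, or if $x,y$ are adjacent and $a=b$. The players lose exactly on conflicts.

We use two published results. The first combines MIP\* = RE [8] with Harris' reduction of synchronous games to colouring [6]; see also [3].

**Fact 3.** *From a Turing machine one can compute a graph whose colouring game has an exact solution if the machine halts, and has $\omega<1$ otherwise.*

The sources use complex projections. These become real when $\mathbb C^\ell$ is regarded as $\mathbb R^{2\ell}$.

For the second result, replace each question independently, with probability $1/2$, by a new symbol $\bot$ on which the players always win. Let $\mathcal G^{(r)}$ consist of $r$ independent copies of this game, played at once and all to be won.

**Fact 4** (Bavarian, Vidick and Yuen [1]). *If $\omega(\mathcal G)<1$, then $\omega(\mathcal G^{(r)})\le Ce^{-\kappa r}$, where $C,\kappa>0$ depend only on $\mathcal G$.*

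An exact solution of $\mathcal G$ gives one of $\mathcal G^{(r)}$: set $E_{\bot,1}=I$ and take tensor products.

**Lemma 5.** *Suppose a program, which need not halt, accepts no graph whose colouring game has an exact solution. Then it fails to accept some graph whose colouring game has $\omega<1$.*

Proof: Otherwise, by Fact 3, we could accept exactly the Turing machines that do not halt. QED

**Signals from exact solutions.** Given an exact solution, take independent standard Gaussian vectors $Y,Z\in\mathbb R^\ell$ and put $f_0=\langle Y,Z\rangle/\sqrt\ell$. Then $\mathbb Ef_0^2=1$ and $\mathbb Ef_0^4=3(\ell+2)/\ell\le9$. For orthogonal projections $E,E'$, we have the standard identity

$$\mathbb E[f_0\mid EY,E'Z]=\langle EY,E'Z\rangle/\sqrt\ell,\tag{2}$$

and this function has squared norm $\operatorname{tr}(EE')/\ell$.

Our networks have two trees. In the first, we let the root list all the vectors $E_{x,a}Y$, and let each other attribute be a sublist of its parent. The second tree uses $Z$ in the same way. Such attributes factorize along the network. We take $f$ to be a bounded odd function of $f_0$, so that $\mathbb E[f\mid Y]=\mathbb E[f\mid Z]=0$.

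To *discretize*, replace each listed vector by its cell in a finite partition of $\mathbb R^\ell$, and replace $f$ by its conditional expectation given the two new roots. This gives a signal of no larger amplitude, whose profile vanishes on sets inside one tree. Along successively finer partitions that generate the Borel sets, its profile converges to that of $f$, by martingale convergence.

## 3 Bounds from pairs of attributes

For a game $\mathcal G$, take two roots $A,B$ and, for each question $x$, the paths

$$A\to A_{x,d}\to\dots\to A_{x,0},\qquad B\to B_{x,d}\to\dots\to B_{x,0}.$$

The *score* of a table or profile is

$$\begin{aligned}\Gamma(w)=\sum_{(x,y,a,b)\text{ winning}}\mu(x,y)\big[\,&w(A_{x,a},B_{y,b})-w(A_{x,a-1},B_{y,b})\\&-w(A_{x,a},B_{y,b-1})+w(A_{x,a-1},B_{y,b-1})\big].\end{aligned}$$

**Hard games give strong inequalities.** The next bound is in the spirit of the Bell inequalities used to limit detector efficiency in [10].

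**Lemma 6.** *Every model of this network satisfies $\Gamma(W)\le2\,\omega(\mathcal G)\,W(V)$.*

Proof: It suffices to treat one coordinate $f$ of $p-\mathbf 1/m$ and then sum over coordinates. The trees are independent, so the space of functions of all attributes is the tensor product of the spaces for the two trees. On these factors, let $P_{x,a}$ and $Q_{y,b}$ be conditional expectation given $A_{x,a}$ and $B_{y,b}$. The bracket in the score equals

$$\langle f,(P_{x,a}-P_{x,a-1})\otimes(Q_{y,b}-Q_{y,b-1})f\rangle.\tag{3}$$

Let $R_{x,a}$ be conditional expectation given both $A_{x,a-1}$ and $A_{x,a}$. Define the projections

$$U^+_{x,a}=R_{x,a}-P_{x,a-1},\qquad U^-_{x,a}=R_{x,a}-P_{x,a}.$$

The sequence $A_{x,0},\dots,A_{x,d}$ is a Markov chain in both directions. A function in the range of $U^+_{x,a}$ therefore has conditional mean zero given $A_{x,0},\dots,A_{x,a-1}$. Hence the projections $U^+_{x,a}$ are mutually orthogonal for fixed $x$. Reading the chain backwards shows the same for $U^-_{x,a}$.

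Define $T^\pm_{y,b}$ likewise in the second tree. The operator in (3) is

$$(U^+_{x,a}-U^-_{x,a})\otimes(T^+_{y,b}-T^-_{y,b})\ \preceq\ U^+_{x,a}\otimes T^+_{y,b}+U^-_{x,a}\otimes T^-_{y,b}.$$

Each family of projections sums to at most $I$, and we may add the remainder to answer 1. By the definition of $\omega$, each of the two terms on the right then contributes at most $\omega(\mathcal G)\|f\|^2$ to the score. QED

**Lemma 7.** *If $\mathcal G$ has an exact solution, there is a signal of amplitude at most 1 whose profile $v$ vanishes on single attributes and has $\Gamma(v)\ge1/10$.*

Proof: In the Gaussian construction, take $A_{x,a}=(E_{x,1}Y,\dots,E_{x,a}Y)$, and define $B_{y,b}$ likewise from $Z$. These lists are nested. So for fixed $x,y$, the operators in (3) are mutually orthogonal projections.

By (2), the projection indexed by $a,b$ sends $f_0$ to $\langle E_{x,a}Y,E_{y,b}Z\rangle/\sqrt\ell$. These functions sum to $f_0$ and vanish for losing answers. Thus the sum $\Pi_{xy}$ of the winning projections fixes $f_0$.

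For $f=\operatorname{sign}f_0$, the score is

$$\sum_{x,y}\mu(x,y)\|\Pi_{xy}f\|^2\ \ge\ \langle f,f_0\rangle^2=(\mathbb E|f_0|)^2\ \ge\ 1/9.$$

The last step is Hölder's inequality $1\le(\mathbb E|f_0|)^{2/3}(\mathbb Ef_0^4)^{1/3}$. A fine enough discretization has score at least $1/10$. QED

**Uncertain results leave room for larger weights.** Call a table of order 2 *pure* if it is zero on single attributes.

**Lemma 8.** *Suppose a pure table has a model in which the full match has accuracy at most $1-\gamma$, with $\gamma>0$. Then every table obtained by raising each pair entry by at most $\gamma^2/(mn)^4$ is realizable.*

Proof: The hypothesis says that $\sum_{k\ne l}\mathbb E\,p_kp_l\ge\gamma$. After renaming the results, $g=\min(p_1,p_2)$ therefore has $\mathbb Eg\ge\gamma/m^2$. Hence $\|P_Sg\|\ge\gamma/m^2$ for all $S$.

To raise the entry of each pair $S$ by $c_S$, put

$$\lambda_S=\frac{\sqrt{c_S/2}}{\|P_Sg\|}\le\frac1{n^2},\qquad p'=p+g\,\Big(\sum_S\lambda_S\chi_S\Big)(e_1-e_2).$$

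Since $\sum_S\lambda_S\le1$, the vector $p'$ is a probability vector. Its mean is still $\mathbf 1/m$. By (1), single weights are unchanged, and the weight of a pair $S$ rises by $2\lambda_S^2\|P_Sg\|^2=c_S$. QED

Thus a pure table at the upper edge of the realizable region forces nearly perfect prediction. We now show that the edge can be reached while the certified bound stays small.

**Theorem 9.** *For every $m\ge2$ and every bounding procedure of order 2, there is $c>0$ with the following property. For infinitely many $n$, some network of two trees on $n$ attributes has a realizable pure table $w$ with*

$$\Lambda(N,w)\ge1-\frac1m-2^{-n}\qquad\text{and}\qquad\mathcal C(N,w)\le n^{-c}.$$

Proof: Consider a game whose network has $n$ attributes, and a rational $\varepsilon$ with $0<\varepsilon\le1/(2m^2)$. Put

$$J=40\cdot4^n(mn)^4,\qquad\delta=\varepsilon/(2J).$$

A *ladder* is a sequence of pure tables $0=w_0,w_1,\dots,w_J$ in which every pair entry rises by 0 or $\delta$ at each step, and $\Gamma(w_J)\ge\varepsilon/40$. There are finitely many ladders, and they can be listed.

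Say that the game is *refuted at $\varepsilon$* if every ladder contains a table on which the procedure prints a number above $\varepsilon$. If this happens, we discover it in finite time by running the procedure on all these tables in parallel.

We first show that a game with an exact solution is never refuted. Take $f$ and $v$ from Lemma 7, and put $w_j(S)=\delta\lceil jv(S)\rceil$. Since $0\le v\le1$, the steps are 0 or $\delta$. The rounding errors $c_S=w_j(S)-j\delta v(S)$ lie in $[0,\delta)$. As $d\le n$,

$$\Gamma(w_J)\ge\varepsilon/20-2d^2\delta\ge\varepsilon/40 .$$

So these tables form a ladder. The signal $\sqrt{j\delta}\,f+\sum_S\sqrt{c_S}\,\chi_S$ has table $w_j$, and its amplitude is at most $\sqrt{\varepsilon/2}+n^2\sqrt\delta\le1/m$. It gives a model with $W(V)\le\varepsilon/2+n^2\delta\le\varepsilon$. The procedure therefore prints nothing above $\varepsilon$ on this ladder.

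Now accept a graph, with colouring game $\mathcal G$, if some $\mathcal G^{(r)}$ is refuted at some $\varepsilon$. By Lemma 5, there is a colouring game $\mathcal G$ with $\omega(\mathcal G)<1$ for which no such refutation exists.

The number $n$ of attributes for $\mathcal G^{(r)}$ grows exponentially in $r$. By Fact 4, there is $c>0$ such that for all large $r$ we can choose an admissible $\varepsilon$ with

$$80\,\omega(\mathcal G^{(r)})\le\varepsilon\le n^{-c}.$$

Since there is no refutation, some ladder has $\mathcal C(N,w_j)\le\varepsilon$ for every $j$.

The first table of this ladder is realizable. The last is not, because Lemma 6 would give $\Gamma(w_J)\le(\varepsilon/40)W(V)<\varepsilon/40$. Choose $j$ such that $w_j$ is realizable and $w_{j+1}$ is not. Since $\delta\le4^{-n}/(mn)^4$, Lemma 8 shows that every model of $w_j$ has full-match accuracy above $1-2^{-n}$. This is the required table. QED

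The bound $n^{-c}$ cannot be replaced by one that decays faster than every inverse polynomial.

**Proposition 10.** *For a realizable pure table, the largest entry $w^*$ satisfies $w^*\le\Lambda\le m^2n^4w^*$.*

Proof: The first inequality is monotonicity. The second is immediate if $m^2n^4w^*\ge1$. Otherwise the signal $\sum_S\sqrt{w(S)}\,\chi_S$ has amplitude at most $1/m$, so $\Lambda\le n^2w^*$. QED

## 4 Bounds from triples in a fixed network

Proposition 10 limits the loss on pure tables in terms of the size of the network. For tables of order 3 there is no such limit.

Fix a nonempty graph. Write $i,j$ for its labels, and $i\sim j$ when they conflict. The network consists of two stars, with arcs $A\to A_i$ and $B\to B_i$ for every label $i$. It has $n\ge8$ attributes, and there are at most $n^2/4$ ordered conflicts.

Let $\mathcal F$ consist of the *conflict pairs* $\{A_i,B_j\}$ with $i\sim j$, and of all nonempty proper subsets of the sets $\{A,A_i,B,B_i\}$. This family is closed under taking nonempty subsets. On $\mathcal F$, define

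$$t(S)=\begin{cases}0&\text{if $S$ is a conflict pair or lies in one star},\\1&\text{if $S$ contains both roots},\\1/3&\text{otherwise.}\end{cases}$$

For an integer $L\ge7$, put

$$\eta=40/L^2<1,\qquad R=n^4/\eta,\qquad s=(10mn^3R)^{-2}.$$

Our table of order 3 is $w_L=s\,t_L$, where

$$t_L(S)=\begin{cases}t(S)+4^{|S|}\eta&\text{if }S\in\mathcal F,\\4^{|S|}R&\text{otherwise.}\end{cases}$$

For a fixed graph, $s$ is a constant times $\eta^2$, and all entries of $w_L$ are $O(\eta)$.

**Realizing the tables.** Call a signal *good* if its amplitude is at most $R$, its profile satisfies $|v-t|\le\eta$ on $\mathcal F$, and $v(S)\le R$ whenever $|S|\le3$.

**Lemma 11.** *If there is a good signal with profile $v$, then $w_L$ is realizable and $\Lambda(N,w_L)\le s\,(v(V)+65n^3R)$.*

Proof: For $1\le|S|\le3$, put $D(S)=t_L(S)-v(S)$ and

$$c_S=\sum_{\emptyset\ne T\subseteq S}(-1)^{|S\setminus T|}D(T).$$

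Given $S$, let $u=\eta$ if $S\in\mathcal F$, and $u=R$ otherwise. Then $D(S)\ge(4^{|S|}-1)u$, and $0\le D(T)\le(4^{|T|}+1)u$ for nonempty $T\subseteq S$. For $|S|=1,2,3$, this bounds $c_S$ below by $3u$, $(15-2\cdot5)u$ and $(63-3\cdot17)u$ respectively. So every $c_S$ is positive.

Möbius inversion gives $\sum_{\emptyset\ne T\subseteq S}c_T=D(S)$, whence $c_S\le65R$. Add $\sum_S\sqrt{c_S}\,\chi_S$ to the signal. The new signal has table $t_L$, squared norm at most $v(V)+65n^3R$, and amplitude at most $R+n^3\sqrt{65R}\le10n^3R$. Multiplying it by $\sqrt s$ brings the amplitude down to at most $1/m$. QED

The next construction cancels a correlation by a large term that small matches barely detect. It is modelled on the nearly unentangled states that Eberhard [4] and Larsson and Semitecolos [11] use in Bell experiments.

**Lemma 12.** *For every nonempty graph and every $L\ge7$, the table $w_L$ is realizable. If the colouring game has an exact solution, then $\Lambda(N,w_L)\le66n^3Rs$.*

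Proof: Take $\xi,\zeta$ uniform on $\mathbb Z_L$ and fair signs $\xi',\zeta',\sigma_i,\sigma'_i$, all independent. Set

$$A=(\xi,\xi'),\quad A_i=\xi+\sigma_i,\qquad B=(\zeta,\zeta'),\quad B_i=\zeta+\sigma'_i .$$

Let $\phi(k)=\sqrt2\cos(2\pi k/L)$, $\rho=\cos(2\pi/L)$ and $\theta=1-\rho^2$. Then $\eta/3\le\theta\le\eta$. Define

$$\nu_i=\phi(A_i)-\rho\,\phi(\xi)=-\sqrt{2\theta}\,\sigma_i\sin(2\pi\xi/L),$$

and define $\nu'_i$ likewise in the second star. We have $\|\nu_i\|=\sqrt\theta$, and $P_S\nu_i=0$ unless $A_i\in S$. Also

$$\mathbb E[\phi(\xi)\mid A_i]=\rho\,\phi(A_i),\qquad\mathbb E[\nu_i\mid A_i]=\theta\,\phi(A_i).$$

We claim that the following signal is good:

$$f=\sqrt{\tfrac23}\,\xi'\zeta'+\frac1{\sqrt3}\Big[\phi(\xi)\phi(\zeta)-\frac{\rho^2}{\theta^2}\sum_{i\sim j}\nu_i\nu'_j\Big].$$

- Each term is a product of centred functions of the two stars. So $v$ vanishes on sets inside one star.
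- Given a conflict pair $\{A_i,B_j\}$, both parts of the bracket have conditional mean $\rho^2\phi(A_i)\phi(B_j)$. They cancel, so $v=0$ there too.
- On the other sets of $\mathcal F$, the sum has conditional mean zero, because no label conflicts with itself. The profile is $1$, $\rho^2/3$ or $\rho^4/3$ when the set has two, one or no roots. These values are within $\eta$ of $t$.
- A set $S$ with $|S|\le3$ has at most one attribute in one of the stars. Hence $\|P_S(\nu_i\nu'_j)\|\le\theta^{3/2}$, and $\|P_Sf\|\le1+n^2/(4\sqrt{3\theta})\le\sqrt R$.
- Since $|\nu_i\nu'_j|\le2\theta$, the amplitude is at most $2+n^2/\eta\le R$.

Lemma 11 now gives the first assertion.

Suppose there is an exact solution. Taking the direct sum of its three cyclic shifts of colours, we may assume that $\operatorname{tr}E_i=\ell/3$ for every label. Use the Gaussian construction with $A_i=E_iY$ and $B_i=E_iZ$. By (2), the profile of $f_0$ equals $t$ on $\mathcal F$.

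Clip $f_0$ to the interval $[-12/\eta,12/\eta]$. This moves it by at most $(\eta/12)\|f_0^2\|\le\eta/4$ in norm, and so changes the profile by at most $\eta/2$. A fine enough discretization is a good signal with $v(V)\le1$. Lemma 11 gives the second assertion. QED

**Vanishing weights can force a large one.**

**Lemma 13.** *If the colouring game has $\omega<1$, then $\liminf_{L\to\infty}\Lambda(N,w_L)>0$.*

Proof: Suppose instead that, along a sequence $L\to\infty$, there are models of $w_L$ with $W(V)\to0$. Put $F=(p-\mathbf 1/m)/\sqrt s$. Then

$$\eta\|F\|\to0,\qquad\|P_SF\|^2=t(S)+O(\eta)\quad(S\in\mathcal F).$$

Regard $F$ as a vector in the tensor product of the function spaces of the two stars, with the factor $\mathbb R^m$ attached to the first. Let $P,P_i,P_i^+$ be conditional expectation on the first space given $A$, $A_i$ and $(A,A_i)$ respectively. Define $Q,Q_i,Q_i^+$ likewise on the second. Operators on different spaces commute.

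Put $h=PQF$, so that $\|h\|^2\to1$. Write $u\approx u'$ when $\|u-u'\|=O(\sqrt\eta)$.

*The two stars agree on $h$.* If $S\subset T$ are in $\mathcal F$ and $t(S)=t(T)$, then $P_SF\approx P_TF$ by Pythagoras' theorem. In particular,

$$P_i^+QF\approx h\approx PQ_i^+F.\tag{4}$$

Applying $P_i$ and $Q_i$ gives $P_iQF\approx P_ih$ and $PQ_iF\approx Q_ih$. All five sets in

$$\{A_i,B\}\subset\{A_i,B,B_i\}\supset\{A_i,B_i\}\subset\{A,A_i,B_i\}\supset\{A,B_i\}$$

have $t=1/3$. Therefore

$$P_ih\approx Q_ih,\qquad\|P_ih\|^2\to1/3.\tag{5}$$

*Conflicts vanish on $h$.* Fix $i\sim j$, and put

$$g=(P_i^+-P)(Q_j^+-Q)F,\qquad\alpha=(I-P)P_iP,\qquad\beta=(I-Q)Q_jQ.$$

Then $Pg=Qg=0$ and $\|g\|\le\|F\|$. By (4), $g\approx P_i^+Q_j^+F-h$. Since $P_iQ_jF\approx0$, it follows that

$$P_iQ_jh\approx-P_iQ_jg.\tag{6}$$

By (5), $\alpha h\approx(I-P)Q_ih=0$, and likewise $\beta h\approx0$.

Fix $K\ge1$. Let $\Pi_\alpha$ and $\Pi_\beta$ be the spectral projections of $\alpha^*\alpha$ and $\beta^*\beta$ for the eigenvalues at most $K\eta$. Put $h'=\Pi_\alpha\Pi_\beta h$. We have

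$$\|(I-\Pi_\alpha)h\|^2\le\frac{\|\alpha h\|^2}{K\eta}=O(1/K),$$

and the same holds for $\beta$. So $\|h-h'\|=O(K^{-1/2})$.

The projection $\Pi_\alpha$ commutes with $P$, and $\Pi_\beta$ commutes with $Q$. Thus $h'=PQh'$, and

$$|\langle h',P_iQ_jg\rangle|=|\langle\alpha\beta h',g\rangle|\le K\eta\,\|h\|\,\|F\|.$$

Together with (6), this gives

$$\|P_iQ_jh\|^2=\langle h,P_iQ_jh\rangle\le O(K^{-1/2})+O(\sqrt\eta)+K\eta\,\|h\|\,\|F\|,$$

with implied constants independent of $K$ and $L$. Letting $L\to\infty$ and then $K\to\infty$, we obtain

$$\|P_iQ_jh\|\to0\qquad\text{whenever }i\sim j.\tag{7}$$

*A nearly perfect strategy.* Fix a vertex $x$. By (5) and (7), $\|P_{x,a}P_{x,b}h\|\to0$ for $a\ne b$. Expanding the square and using (5) then gives $\|h-\sum_aP_{x,a}h\|^2\to0$. Define

$$M_{x,1}=P_{x,1},\quad M_{x,2}=(I-P_{x,1})P_{x,2}(I-P_{x,1}),\quad M_{x,3}=I-M_{x,1}-M_{x,2}.$$

These operators are positive semidefinite and sum to $I$. The two limits just obtained show that $\|M_{x,a}h-P_{x,a}h\|\to0$ for each $a$. Define $M'_{x,a}$ from the $Q_{x,a}$ in the same way.

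For each conflict $i\sim j$, (7) gives

$$\langle h,(M_i\otimes M'_j)h\rangle=\|P_iQ_jh\|^2+o(1)\to0.$$

With $\psi=h/\|h\|$, the losing probability tends to zero. This contradicts $\omega<1$. QED

**Theorem 14.** *For every $m\ge2$ and every bounding procedure of order 3, there are a network $N$ of two stars, a constant $c>0$, and realizable tables $w_L$ such that, for all large $L$,*

$$\Lambda(N,w_L)\ge c\qquad\text{and}\qquad\mathcal C(N,w_L)=O(L^{-2}).$$

*In particular, no such procedure approximates $\Lambda$ within a finite factor that depends only on the network.*

Proof: Accept a graph if, for some $L$, the procedure prints a number above $66n^3Rs$ on the table $w_L$. By Lemma 12, no graph with an exact solution is accepted. By Lemma 5, some graph with $\omega<1$ is not accepted either. For this graph, $\mathcal C(N,w_L)\le66n^3Rs=O(L^{-2})$ for all $L$. The tables are realizable by Lemma 12, and Lemma 13 gives the lower bound on $\Lambda$. QED

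## 5 Discussion

It has long been known that small sets of attributes may say little about large ones. Cover and Van Campenhout [2] showed that every ordering of the Bayes errors of attribute sets that is consistent with inclusion can occur. In our examples the small weights do contain the information. In Theorem 9 they determine the accuracy of the full match to within $2^{-n}$, and the procedure still cannot certify much more than chance.

The closest undecidability results we know for classical probability concern conditional independence implication [9, 12], the combination of two Bayesian networks [13], and linear information inequalities [15]. Our results concern approximation, for a single forest and tables promised to be realizable. The undecidability itself comes from [8]. What we add is its transfer to weights of pairs and triples, the widening of the gap to the whole range of accuracies, and the unbounded loss on a fixed network.

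These are worst-case statements about exact weights, and they leave room for Faltings' bound to work well on particular case bases. They apply to methods that, like his, are valid for all finite attribute domains. If the domain sizes are part of the input, the corresponding best bound is computable by quantifier elimination over the reals.

We do not know whether the exponent in Theorem 9, or the network in Theorem 14, can be chosen independently of the procedure.
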